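# A Short Proof That Timed Decision Making Is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent choosing among several candidates may pay to postpone its choice while relevant events unfold. Kalech and Reches (2015) show that this timed decision making (TDM) problem is NP-hard. We give a short proof. It turns a formula into a two-step instance in which the advantage of waiting equals the fraction of satisfying assignments, minus a small fee. As in the original proof, candidates share events. The new reduction is many-one from satisfiability, and it covers the optimal first action as well as the optimal value.

For candidates with disjoint events, we also derive the error guarantees of their pessimistic algorithm from one chain of inequalities. Their claim that the optimistic algorithm never stops too early is false. We give a counterexample, and a polynomial algorithm that does have this property.

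## 1. Introduction

An investor who intends to buy one of several stocks knows when the next earnings reports are due, but not what they will say. Every report improves her choice, and every day of delay costs money. She must therefore decide, after each report, whether she has seen enough.

Kalech and Pfeffer (2010) modeled this situation, and Reches, Kalech, and Stern (2011) gave a hardness theorem for it. Kalech and Reches (2015), henceforth KR, combine and extend the two works. Our main subject is their theorem that TDM is NP-hard (KR, Section 2, Theorem 1, proved in Appendix A). KR's other central claim is that two approximation algorithms enclose the optimal stopping time. Only half of that claim is true, so we cannot reprove it as stated.

The contributions are the following:

1. We prove the hardness theorem by a single counting identity. The proof uses horizon 2, two utility values and shared variables. It relies only on the NP-hardness of 3-SAT.
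2. We show that KR's OPTIMISTIC algorithm can stop when waiting is strictly better, even with two independent candidates and a linear cost.
3. For candidates with disjoint variables, we give short proofs of the error guarantees of PESSIMISTIC, and restore the other half of the claim with a different algorithm.

Section 2 fixes the model and Section 3 proves the main theorem. Sections 4–6, which do not depend on that proof, treat the algorithms. Section 7 credits the ideas we use, and Section 8 concludes.

## 2. Model Description

**Definition 1 (timed variables)** *The timed variables are independent finite random variables, each with a time stamp in $\{1,\dots,h\}$. The global assignment $\sigma^t$ lists the outcomes of those with time stamp at most $t$.*

**Definition 2 (candidate tree)** *Each candidate $c_i$ has a tree whose internal nodes branch on timed variables, with time stamps increasing along every path. Its utility $U_i$ is the number at the leaf reached. Different trees may share variables.*

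**Definition 3 (cost and gain)** *The cost $\mathcal{CST}(t)$ of waiting until time $t$ is strictly increasing, with $\mathcal{CST}(0)=0$. The expected gain from stopping at time $t$ is*

$$\mathcal{ES}_t=\max_i \mathbb E[U_i\mid\sigma^t]-\mathcal{CST}(t).$$

We charge for the current time, as KR's Algorithm 2 does. Their Definition 6 charges for the time of the last variable read in the chosen tree. Sections 3 and 4 hold under either convention.

A *policy* decides from $\sigma^t$ whether to stop or wait. If it stops at the random time $\tau\le h$, its global expected gain is $\mathbb E[\mathcal{ES}_\tau]$. Backward induction gives the optimal gain $V_t$ and the optimal gain from waiting $\mathcal{EW}_t$:

$$V_h=\mathcal{ES}_h,\qquad \mathcal{EW}_t=\mathbb E[V_{t+1}\mid\sigma^t],\qquad V_t=\max\{\mathcal{ES}_t,\mathcal{EW}_t\}.$$

The policy OPTIMAL stops as soon as $\mathcal{ES}_t\ge\mathcal{EW}_t$ or $t=h$.

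**Definition 4 (TDM)** *Given the trees and the table of costs, find a policy of maximum global expected gain. The decision version asks whether $V_0\ge K$, for a given non-negative integer $K$. All numbers are rational and written in binary.*

## 3. Hardness of TDM

**Theorem 1** *TDM is NP-hard. Both the decision version and the question whether an optimal policy waits at time 0 are NP-hard under many-one reductions, even with $h=2$ and only two utility values.*

### 3.1 The Reduction

The first step reveals a random truth assignment. The second step is priced so that it is profitable only if this assignment satisfies every clause.

**Proof:** We reduce from 3-SAT (Cook, 1971). Let $\Phi$ have variables $z_1,\dots,z_n$ and clauses $\psi_1,\dots,\psi_k$, where $k\ge2$. Put $\varepsilon=2^{-n-1}$.

1. Fair bits $X_1,\dots,X_n$ are revealed at time 1, and a uniform $Y\in\{1,\dots,2k\}$ at time 2.
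2. Each candidate pays $2k$ or nothing. Candidate $c_0$ pays if $Y>k$. For $1\le i\le n$, candidate $c_i$ pays if $Y\le k$ and setting $z_i=X_i$ makes a literal of $\psi_Y$ true.
3. The first step costs $\varepsilon$, and the second costs a further $k-1$.

Each tree reads one bit and then $Y$, so it has $4k$ leaves. (Let $c_0$ read $X_1$ and ignore it.)

Given the bits, a candidate's expected utility is the number of values of $Y$ on which it pays. So until $Y$ is revealed, $c_0$ is a best candidate and is worth $k$. If the bits satisfy $s$ clauses, then exactly $k+s$ values of $Y$ make some candidate pay. Seeing $Y$ therefore adds $s$ at a price of $k-1$. This is a profit of 1 when $s=k$, and no profit otherwise. Hence

$$\mathcal{ES}_0=k,\qquad \mathcal{EW}_0=k+p-\varepsilon, \tag{1}$$

where $p$ is the fraction of assignments that satisfy $\Phi$.

If $\Phi$ is unsatisfiable, then $p=0$, stopping is strictly better, and $V_0=k$. Otherwise $p\ge2\varepsilon$, waiting is strictly better, and $V_0\ge k+\varepsilon$. Take $K=k+\varepsilon$. Multiplying the utilities, the costs and $K$ by $1/\varepsilon$ makes them integers of $O(n+\log k)$ bits. □

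### 3.2 Analysis

The main theorem is now proved, and this subsection compares the two proofs.

KR give every clause a candidate and an auxiliary variable that selects one of its three literals. Their argument ranges over all truth assignments and all $3^k$ selections, and passes from "every selection contains a false literal" to "some clause is false". The proof above has one auxiliary variable and only counts its values.

It also yields more. KR's threshold is reached exactly when $\Phi$ is *unsatisfiable*. This gives coNP-hardness, and hence NP-hardness under Turing reductions, for the optimal value. Identity (1) gives a many-one reduction from 3-SAT, and it applies to the policy that Definition 4 asks for.

For KR's own equivalence, no auxiliary variable is needed at all.

**Proposition 1** *The decision version is coNP-hard, even with $\mathcal{CST}(t)=t$ and trees of at most eight leaves, when the horizon is part of the input.*

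**Proof:** Given a 3-CNF formula $\Phi$, reveal a fair value of $z_i$ at time $i$. Give each clause a candidate that reads its variables and pays $L=(n+1)2^n$ if the clause is false, and 0 otherwise. If $\Phi$ is unsatisfiable, waiting to the end gains at least $K=L-n$. Otherwise no candidate pays with probability at least $2^{-n}$, so every policy gains at most $L(1-2^{-n})=K-1$. □

KR's instances combine horizon 2 with a linear cost and small numbers. A slight change to the reduction of Theorem 1 has these features too. Here we use one more published result: deciding whether $p\ge1/2$, for a CNF formula with clauses of unrestricted length, is PP-complete (Simon, 1975; Gill, 1977; see Akmal & Williams, 2021). The class PP contains both NP and coNP.

**Proposition 2** *The decision version is PP-hard, even with $h=2$, two utility values, a linear cost and numbers of polynomial magnitude.*

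**Proof:** The reduction of Theorem 1 never uses the length of the clauses. Let $Y$ range over $\{1,\dots,3k\}$, raise the payment to $3k$, and set $\mathcal{CST}(t)=(k-1)t$. Replace $c_0$ by two candidates, one for each $b\in\{0,1\}$, paying if $Y>k$ and $X_1=b$.

Now $\mathcal{ES}_0=k$ and $\mathcal{ES}_1=2k-(k-1)=k+1$. Seeing $Y$ still adds $s$ at a price of $k-1$, so $V_0=k+1+p$. After utilities and costs are doubled, $K=2k+3$ is reached exactly when $p\ge1/2$. □

## 4. The Optimistic Approach

From here on, **different candidates have disjoint variables**, as in KR's analysis of their algorithms (their footnote 4). Each algorithm below replaces $\mathcal{EW}_t$ by an estimate. It stops as soon as $\mathcal{ES}_t$ is at least that estimate or $t=h$. Its *loss* is $V_0$ minus its global expected gain.

### 4.1 OPTIMISTIC Algorithm

Say that $c_i$ *leads* at time $s$ if it has the largest expected utility given $\sigma^s$, with ties broken in a fixed order. Let $\sigma_i^s$ be the path followed in its tree up to time $s$. Seen from time $t<s$, its relative expected gain is

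$$R^i_s=\big(\mathbb E[U_i\mid\sigma_i^s]-\mathcal{CST}(s)\big)\Pr(c_i\text{ leads at time }s\mid\sigma^t,\sigma_i^s).$$

OPTIMISTIC (KR, Procedure 2) uses the estimate

$$\mathcal{EW}^O_t=\sum_i\ \max_{t<\tau_i\le h}\mathbb E[R^i_{\tau_i}\mid\sigma^t], \tag{2}$$

where the stopping time $\tau_i$ observes only the tree of $c_i$. On KR's running example, (2) gives $65.1+24.2=89.3$ at time 0, which is the value they report.

### 4.2 Analysis

KR's Theorem 2 asserts that $\mathcal{EW}^O_t\ge\mathcal{EW}_t$. Their Corollary 1 asserts that OPTIMISTIC stops only when stopping is optimal. Their Theorem 4 bounds its loss by $\mathcal{CST}(h-1)$. One instance refutes all three.

**Theorem 2** *For each of the costs $\mathcal{CST}(t)=t^2$ and $\mathcal{CST}(t)=t$, there is an instance with two independent candidates and $h=2$ in which $\mathcal{EW}^O_0<\mathcal{ES}_0<\mathcal{EW}_0$. In the quadratic case, OPTIMISTIC loses more than $\mathcal{CST}(h-1)$.*

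**Proof:** Event $A$ has probability $1/4$ and is revealed at time 1. Event $B$ has probability $1/2$ and is revealed at time 2. Candidate $c_1$ always pays 24. Candidate $c_2$ pays 52 if both events occur, and 0 otherwise. Pad each tree with private, ignored variables so that every path reads a variable at both times.

Let $\mathcal{CST}(t)=t^2$. Then $\mathcal{ES}_0=24$. After time 1 it is best to wait exactly when $A$ has occurred, and

$$\mathcal{EW}_0=\tfrac34\cdot23+\tfrac14\max\Big\{26-1,\ \tfrac{52+24}{2}-4\Big\}=25.75.$$

Candidate $c_2$ leads at time 1 exactly on $A$, and at time 2 exactly on $A\cap B$. The tree of $c_1$ reveals nothing about these events, so

$$\mathcal{EW}^O_0=\max\Big\{\tfrac34\cdot23,\ \tfrac78\cdot20\Big\}+\tfrac14\max\Big\{25,\ \tfrac12\cdot48\Big\}=23.75.$$

OPTIMISTIC stops at once and loses $1.75>\mathcal{CST}(1)$.

For $\mathcal{CST}(t)=t$, replace 24 and 52 by 8 and 20. The same calculation gives $\mathcal{EW}^O_0=7.5$, $\mathcal{ES}_0=8$ and $\mathcal{EW}_0=8.25$. □

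KR argue that optimizing each candidate separately can only increase the total. This would be valid if every $\tau_i$ in (2) could imitate the optimal policy. In the example, that policy depends on $A$, which $\tau_1$ cannot observe.

## 5. The Pessimistic Approach and a Counterpart

### 5.1 PESSIMISTIC and HINDSIGHT Algorithms

PESSIMISTIC (KR, Procedure 3) values waiting as if the stopping time had to be fixed now. The counterpart, which we call HINDSIGHT, values it as if the next step revealed everything. With $H_t=\mathbb E[\max_iU_i\mid\sigma^t]$, the two estimates are

$$\mathcal{EW}^P_t=\max_{t<s\le h}\mathbb E[\mathcal{ES}_s\mid\sigma^t],\qquad \mathcal{EW}^H_t=H_t-\mathcal{CST}(t+1).$$

Both take polynomial time to compute. Given $\sigma^t$, the quantities $\mathbb E[U_i\mid\sigma^s]$ are independent across candidates, and their distributions can be read from the trees. The distribution function of their maximum is the product of their distribution functions. The case $s=h$ gives $H_t$.

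### 5.2 Analysis

**Theorem 3** *For every $t<h$,*

$$H_t-\mathcal{CST}(h)\ \le\ \mathcal{EW}^P_t\ \le\ \mathcal{EW}_t\ \le\ H_t-\mathcal{CST}(t+1)=\mathcal{EW}^H_t. \tag{3}$$

*Hence PESSIMISTIC stops no later than OPTIMAL, HINDSIGHT stops no earlier, and both estimates are within $\mathcal{CST}(h)-\mathcal{CST}(t+1)$ of $\mathcal{EW}_t$.*

**Proof:** The first inequality is the choice $s=h$. The second holds because stopping at a fixed time is a policy. For the third, a policy that waits at time $t$ pays at least $\mathcal{CST}(t+1)$ and receives at most $\max_iU_i$. The stopping times are ordered because all three policies compare their value of waiting with the same $\mathcal{ES}_t$. □

This contains KR's Theorems 6 and 7 and Corollary 2. The next result gives their Theorem 8 and two correct versions of their Theorem 4. For $h=1$ all the algorithms are optimal.

**Theorem 4** *Let $h\ge2$ and let the candidates have disjoint variables.*

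1. *PESSIMISTIC loses less than $\mathcal{CST}(h)-\mathcal{CST}(1)$.*
2. *HINDSIGHT loses at most $\mathcal{CST}(h-1)$.*
3. *If the increments $d_t=\mathcal{CST}(t+1)-\mathcal{CST}(t)$ are non-increasing, then OPTIMISTIC loses at most $\mathcal{CST}(h-1)$.*

**Proof:** Consider a policy that stops at time $\tau$. The event $t<\tau$ is determined by $\sigma^t$, so telescoping $V_0-V_\tau$ shows that its loss is

$$\mathbb E\Big[\sum_{t<\tau}(V_t-\mathcal{EW}_t)+(V_\tau-\mathcal{ES}_\tau)\Big]. \tag{4}$$

Also $V_t-\mathcal{EW}_t\le d_t$, because the agent can wait one step and then take the candidate that led at time $t$.

*Part 1.* By (3), PESSIMISTIC waits only when waiting is optimal, so the sum in (4) vanishes. Suppose that it stops at time $t$ and the last term is positive. Then $t<h$ and $\mathcal{EW}_t>\mathcal{ES}_t\ge\mathcal{EW}^P_t$. The best continuation therefore waits beyond $t+1$ with positive probability, which makes the third inequality of (3) strict. So the last term is less than $\mathcal{CST}(h)-\mathcal{CST}(t+1)\le\mathcal{CST}(h)-\mathcal{CST}(1)$.

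*Part 2.* HINDSIGHT stops only when stopping is optimal, so the last term vanishes. Its estimate is exact at time $h-1$, so a summand with $t=h-1$ vanishes too. The rest total at most $d_0+\dots+d_{h-2}=\mathcal{CST}(h-1)$.

*Part 3.* Setting every $\tau_i=s$ in (2) gives $\mathbb E[\mathcal{ES}_s\mid\sigma^t]$, since exactly one candidate leads. Thus $\mathcal{EW}^O_t\ge\mathcal{EW}^P_t$. The estimate is exact at time $h-1$, where $\tau_i=h$ is the only choice.

If $\tau=h$, the bracket in (4) is bounded as in Part 2. If $\tau=t<h$, then $\mathcal{ES}_t\ge\mathcal{EW}^P_t$, and by (3) the bracket is at most

$$\mathcal{CST}(t)+\mathcal{CST}(h)-\mathcal{CST}(t+1)=\mathcal{CST}(h)-d_t\le\mathcal{CST}(h)-d_{h-1}=\mathcal{CST}(h-1).\qquad\square$$

## 6. Evaluation

Our evaluation is theoretical, and Table 1 collects the guarantees. The condition in its last row covers the linear and root costs of KR's experiments, but not their quadratic cost.

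| Policy | Estimate of waiting | Stopping time, relative to OPTIMAL | Loss |
|---|---|---|---|
| PESSIMISTIC | never too high | never later | $<\mathcal{CST}(h)-\mathcal{CST}(1)$ |
| HINDSIGHT | never too low | never earlier | $\le\mathcal{CST}(h-1)$ |
| OPTIMISTIC | can be too low | can be earlier | $\le\mathcal{CST}(h-1)$ for concave costs |

Table 1: Guarantees for disjoint variables and $h\ge2$.

## 7. Related Work

### 7.1 Hardness of Acquiring Information

The closest work is that of Reches et al. (2011) and KR, and our comparison is with the journal proof. We keep its use of fair bits as a random truth assignment. Proposition 1 also keeps its idea of one candidate per clause, rewarded for falsity.

Testing an assignment against a random clause is an established device. Papadimitriou and Tsitsiklis (1987) use it for partially observed Markov decision processes. Krause and Guestrin (2009) use it to prove counting hardness for the value of information in Naive Bayes models. Their construction has one indicator per Boolean variable, recording whether that variable satisfies the selected clause. Our candidates $c_1,\dots,c_n$ are such indicators, used as utilities. What we add is the fallback $c_0$ and the price $k-1$, which make the choice between stopping and waiting test all the clauses at once.

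### 7.2 Optimal Stopping

TDM is a finite-horizon stopping problem with reward process $\mathcal{ES}_t$, and the recursion in Section 2 is the standard one (Peskir & Shiryaev, 2006). The upper bound in (3) is the classical perfect-information bound (Howard, 1966), or an information relaxation without a penalty (Brown, Smith, & Sun, 2010). KR use the same bound in proving their Theorem 7, and HINDSIGHT adopts it as a stopping rule. Equation (4) is a form of the performance difference identity (Kakade & Langford, 2002).

## 8. Summary and Future Work

The NP-hardness of TDM follows from identity (1), in which the advantage of waiting counts satisfying assignments. For disjoint variables, the chain (3) encloses the optimal stopping time between two polynomial rules, provided that HINDSIGHT takes the place of OPTIMISTIC.

Our reductions, like KR's, rely on shared variables, and we have not addressed hardness when the trees are disjoint. It would also be useful to test HINDSIGHT in KR's stock market simulation.
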